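# A sharp spectral barrier for Kantorovich's theorem on Lie groups

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kantorovich's criterion $\lambda=L\beta\le 1/2$ for Newton's method, applied to a map from a connected Lie group to its Lie algebra, depends on a choice of norm. We show that, for every norm and every map, its hypotheses force the spectrum of $\operatorname{ad}v$, where $v$ is the first Newton step, to lie in an explicit subset $\Omega_\lambda$ of the closed unit disc. This set is sharp on every connected Lie group. If the spectrum lies in $\theta\Omega_\lambda$ for some $\theta<1$, and the one-parameter subgroup of $v$ does not close up within the relevant interval, then the hypotheses hold for a suitable map and a suitable norm, in general not Euclidean. The critical spectral radius is $1$ for imaginary spectrum and $0.6478\ldots$ for real spectrum. On $SO(3)$ the steps that can pass the test are exactly those of at most one radian.

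**Key words:** Newton's method, Lie group, Kantorovich's theorem, Lipschitz condition, adjoint representation, contraction of Lie algebras

## INTRODUCTION

Newton's method along one-parameter subgroups of a Lie group was introduced for optimization by Mahony (1996), and for maps $f$ from the group to its Lie algebra by Owren and Welfert (2000). Wang and Li (2007) proved the semi-local theorem. If the normalized differential of $f$ has Lipschitz constant $L$ on the appropriate ball, the first step has length $\beta$, and $L\beta\le1/2$, then the iteration converges.

Several extensions followed. Li *et al.* (2009) developed Smale's point estimates, and Wang and Li (2011) treated optimization problems. He *et al.* (2013) unified these criteria through the $L$-average Lipschitz condition of Wang (1999). Argyros and Hilout (2015) and Argyros and George (2019) refined the local and semi-local estimates. These works give sufficient conditions, and the Lie bracket does not appear in the criterion $L\beta\le1/2$.

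The usual way to get more out of such a theorem is to choose a better norm. For instance, Wang and Li (2007) applied theirs to $x-x^{\mathrm T}+A=0$ on $SO(N)$ when $\|A\|_{\mathrm F}\le1$, and the spectral norm improves this to $\|A\|_2\le1$. We ask how far this can go: which vectors $v$ can be the first Newton step of a problem that satisfies the hypotheses in some norm? In a vector space every $v$ can, since affine maps have arbitrarily small $L$.

On a Lie group the answer is spectral. Theorem 1 is a lower bound for $L\beta$ in terms of the eigenvalues of $\operatorname{ad}v$, valid for all norms and all maps. Theorem 2 constructs norms and maps showing that the bound is sharp, for every connected group, every $\lambda\le1/2$ and every direction in the complex plane. Only eigenvalues exactly on the edge of $\Omega_\lambda$ are left undecided. If the norm must come from an inner product, we obtain sharpness up to an absolute factor in general, and exactly on $SO(3)$. The coarser barrier of spectral radius $1$ also binds the $L$-average criteria (Remark 1). We know of no earlier result of this kind.

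Three classical ideas are used. The Maurer-Cartan equation identifies the bracket with the skew part of a second derivative. The contraction of Inönü and Wigner (1953) reduces a Lie algebra to a simple model. Rescaling a Jordan basis removes the nilpotent part of a matrix, as in the proof that the spectral radius is the infimum of operator norms.

## NOTIONS AND PRELIMINARIES

Let $G$ be a connected finite-dimensional real Lie group with identity $e$ and Lie algebra $\mathcal G$. By left translation, any norm on $\mathcal G$ defines lengths of curves, a complete distance $d$, and closed balls $B(x_0,r)$. We write $\rho$ for the spectral radius. For a $C^1$ map $f:G\to\mathcal G$ put $\mathrm df_x(u)=\frac{\mathrm d}{\mathrm dt}f(x\exp tu)|_{t=0}$. Newton's method is
$$x_{n+1}=x_n\exp\big(-\mathrm df_{x_n}^{-1}f(x_n)\big).$$
As in (Wang and Li, 2007), the *Lipschitz condition with constant $L$ in $B(x_0,r)$* means that $\mathrm df_{x_0}$ is invertible and
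$$\|\mathrm df_{x_0}^{-1}(\mathrm df_{x'}-\mathrm df_x)\|\le L\,d(x,x')\quad\text{whenever } d(x_0,x)+d(x,x')\le r. \tag{1}$$
For $0<\lambda\le1/2$ set $r_\lambda=1-\sqrt{1-2\lambda}\le1$.

**Theorem A** (Wang and Li, 2007, Theorem 2) Let $v=-\mathrm df_{x_0}^{-1}f(x_0)$ and $\lambda=L\|v\|\le1/2$. If Eq.(1) holds in $B(x_0,r_\lambda/L)$, then Newton's method from $x_0$ is well defined and converges to a zero of $f$ in that ball.

The theorem was stated for inner products. Its proof uses only the Banach lemma, the triangle inequality, completeness and $d(x,x\exp u)\le\|u\|$, so it holds for every norm.

**Definition 1** A vector $v\in\mathcal G\setminus\{0\}$ is *$\lambda$-admissible* if there are a norm, a $C^1$ map $f$, a point $x_0$ and a constant $L$ that satisfy the hypotheses of Theorem A with this $v$ and this $\lambda$. It is *admissible* if it is $\lambda$-admissible for some $\lambda\in(0,1/2]$.

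We now define $\Omega_\lambda$. Let $\kappa=\xi+i\omega=ke^{i\varphi}$ with $0<k\le2$ and $0\le\varphi\le\pi/2$. For $0<n\le2/k$, let $p=p(n)$ be the leftmost point of the lens
$$\{p\in\mathbb C:\ |p|\le1,\ |p-\kappa n|\le1\}.$$
Put $m(n)=\operatorname{Re}p$ and $q=p-\kappa n$, and define $\psi\in[0,\pi/2)$ by $kn=2\cos\psi$. The point $\kappa n-1$ lies in the unit disc exactly when $\psi\ge\varphi$. Otherwise $p$ is a corner of the lens. So there are two regimes:
$$\begin{aligned}&\text{(I)}\ \ \psi\ge\varphi:&&q=-1,\quad m=\xi n-1;\\ &\text{(II)}\ \ \psi<\varphi:&&p=e^{i(\varphi+\psi)},\quad q=-e^{i(\varphi-\psi)},\quad m=\cos(\varphi+\psi).\end{aligned}$$
The function $m$ is continuous. Its derivative is $\xi$ in (I) and $(\xi+\omega\cot\psi)/2$ in (II). Hence
$$\mathrm dm/\mathrm dn\ge\xi,\qquad m\ge\xi n-1. \tag{2}$$
Define
$$\tau(\kappa)=\int_1^{2/k}\frac{\mathrm dn}{m(n)}\ \text{ if } m(1)>0,\qquad \tau(\kappa)=\infty\ \text{ if } m(1)\le0.$$
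Set $\tau(0)=\infty$, set $\tau(\kappa)=0$ for $|\kappa|>2$, and extend $\tau$ to $\mathbb C$ by symmetry in both axes.

**Definition 2** $\Omega_\lambda=\{\zeta\in\mathbb C:\ \tau(\zeta/\lambda)\ge r_\lambda\}$.

**Lemma 1** The set $\Omega_\lambda$ is star-shaped about $0$. It lies in the disc $|\zeta|\le2\lambda$ and contains every point within distance $\lambda$ of the segment $[-i\lambda,i\lambda]$. Its real points form the interval $[-\lambda k_\lambda,\lambda k_\lambda]$, where $k_\lambda=1+e^{-k_\lambda r_\lambda}$.

**Proof** For $0<\theta<1$, the lens of $\theta\kappa$ at $n$ is the lens of $\kappa$ at $\theta n$. So $\tau(\theta\kappa)$ is either infinite or equal to $\theta^{-1}\int_\theta^{2/k}\mathrm dn/m(n)\ge\tau(\kappa)$.

The lens at $n=1$ is convex and contains $\kappa/2$. Thus $m(1)\le0$ exactly when it meets the imaginary axis, that is, when $\operatorname{dist}(\kappa,[-i,i])\le1$.

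For real $\kappa=k\in(1,2]$ we have $\tau=-k^{-1}\ln(k-1)$, which gives the last assertion. ∎

For example, $\Omega_{1/2}$ meets the imaginary axis in $[-i,i]$ and the real axis in $[-0.639\ldots,0.639\ldots]$.

## A LOWER BOUND FOR THE KANTOROVICH NUMBER

**Lemma 2** Suppose that Eq.(1) holds with $L=1$ in $B(x_0,r)$, where $r>0$, and let $\|u\|=1$. Then $\tau(\kappa)\ge r$ for every eigenvalue $\kappa$ of $\operatorname{ad}u$. In particular $\rho(\operatorname{ad}u)\le2$.

**Proof** Replacing $f$ by $\mathrm df_{x_0}^{-1}f$, we may assume $\mathrm df_{x_0}=I$. Replacing $u$ by $-u$ and $\kappa$ by $\bar\kappa$ if necessary, we may assume that $\kappa\neq0$ lies in the closed first quadrant. Put $\gamma(t)=x_0\exp(tu)$ and $A(t)=\mathrm df_{\gamma(t)}$. By Eq.(1), $A$ is 1-Lipschitz on $[0,r)$.

Let $w\in\mathcal G$. The curve $t\mapsto\gamma(t)\exp(sw)$ has left-translated velocity $\operatorname{Ad}(\exp(-sw))u=u+s[u,w]+O(s^2)$. So for $0\le t_1<t_2<r$,
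$$\Big[f(\gamma(t)\exp sw)-f(\gamma(t))\Big]_{t_1}^{t_2}=\int_{t_1}^{t_2}\big(\mathrm df_{\gamma(t)\exp sw}-A(t)\big)u\,\mathrm dt+s\int_{t_1}^{t_2}A(t)[u,w]\,\mathrm dt+o(s).$$
For small $s>0$, Eq.(1) bounds the first integral by $s\|w\|(t_2-t_1)$. Divide by $s$ and let $s\to0$. We find that, for almost every $t$,
$$\|A'(t)\|\le1,\qquad\|A'(t)-A(t)\operatorname{ad}u\|\le1. \tag{3}$$

Give the complexification of $\mathcal G$ the norm $\max_\alpha\|\operatorname{Re}(e^{i\alpha}w)\|$, which preserves the norms of real operators. Take a unit eigenvector $w$ for $\kappa$ and a complex functional $\ell$ of norm one with $\ell(w)=1$. By Eq.(3), the function $a(t)=\ell(A(t)w)$ satisfies
$$a(0)=1,\qquad|a'|\le1,\qquad|a'-\kappa a|\le1.$$
Hence $n=|a|$ satisfies $kn\le2$ on $[0,r)$, and in particular $k\le2$. Where $n>0$, the number $a'n/a$ lies in the lens and has real part $n'$. Thus $n'\ge m(n)$ almost everywhere there.

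If $m(1)\le0$ there is nothing more to prove. If $m(1)>0$, then $n$ increases, and $t\le\int_1^{n(t)}\mathrm dn/m(n)\le\tau(\kappa)$ for all $t<r$. ∎

**Theorem 1** If $v$ is $\lambda$-admissible, then

(1) every eigenvalue of $\operatorname{ad}v$ lies in $\Omega_\lambda$; in particular $\lambda\ge\rho(\operatorname{ad}v)/2$;

(2) the map $t\mapsto\exp(tv)$ is injective on $|t|\le r_\lambda/\lambda$.

**Proof** Multiply the norm by $L$. Then Eq.(1) holds with constant $1$ in $B(x_0,r_\lambda)$, and $u=v/\lambda$ is a unit vector. Assertion (1) follows from Lemma 2.

For (2), take a real functional $\ell$ of norm one with $\ell(u)=1$. The function $t\mapsto\ell(\mathrm df_{x_0}^{-1}f(x_0\exp tu))$ has derivative at least $1-|t|$ for $|t|\le r_\lambda\le1$. It is therefore strictly increasing there. ∎

**Remark 1** Suppose that the constant $L$ is replaced by a positive nondecreasing function $L(s)$ of the distance from $x_0$, as in the $L$-average condition and the $\gamma$-condition. The corresponding criteria ask that $\beta-t+\int_0^tL(s)(t-s)\,\mathrm ds$ have a positive zero, where $\beta=\|v\|$. This forces $L(0+)\beta\le1/2$. Since Eq.(1) holds on a small ball with any constant above $L(0+)$, Lemma 2 gives $\rho(\operatorname{ad}v)\le2L(0+)\beta\le1$. So these criteria cannot accept a step with $\rho(\operatorname{ad}v)>1$ either.

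## SHARPNESS OF THE BOUND

**Theorem 2** Let $0<\lambda\le1/2$ and $v\in\mathcal G\setminus\{0\}$. Suppose that $t\mapsto\exp(tv)$ is injective on $|t|\le r_\lambda/\lambda$, and that the spectrum of $\operatorname{ad}v$ lies in $\theta\Omega_\lambda$ for some $\theta<1$. Then $v$ is $\lambda$-admissible.

We first construct an extremal map for one eigenvalue, and then transplant such maps to $G$.

For $\kappa\in\mathbb C$, consider on $\mathbb R\times\mathbb C$, with coordinates $(t,z)$, the vector fields
$$X_0=\partial_t,\qquad X_w=(e^{\kappa t}w)\cdot\partial_z\quad(w\in\mathbb C),$$
where $w\cdot\partial_z$ is the real directional derivative along $w$. Give $\alpha X_0+X_w$ the length $|\alpha|+|w|$. Let $U_\kappa(r)$ be the open ball of radius $r$ about the origin.

**Lemma 3** Let $0<r\le1$ and $\tau(\kappa)\ge r$. There is a $C^1$ function $F:U_\kappa(r)\to\mathbb C$ with locally Lipschitz derivative such that $X_0F=0$ and $X_wF=w$ at the origin, and
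$$|X_0X_0F|\le1,\quad|X_wX_0F|\le|w|,\quad|X_0X_wF|\le|w|,\quad|X_{w'}X_wF|\le|w||w'| \tag{4}$$
for $z\ne0$ and all but finitely many $t$. If $\kappa$ is real, then $F$ is real for real $z$.

**Proof** By reflecting $t$ and conjugating $z$, we may assume $\xi,\omega\ge0$.

Consider a path of length less than $r$ from the origin to $(t,z)$, and let $T\ge\max(0,t)$ be the largest value of its first coordinate. That coordinate uses length at least $2T-t$, so $|z|\le e^{\xi T}(r-2T+t)$. As $\xi\le2$ and $r\le1$, this bound decreases in $T$. Hence on $U_\kappa(r)$,
$$|z|\le Z(t):=(r-|t|)\max(1,e^{\xi t}).$$

Suppose first that $\tau(\kappa)=\infty$. Choose a real $\eta$ with $|\eta|\le1$ and $|i\eta-\kappa|\le1$, taking $\eta=0$ if $\kappa$ is real. Then $\xi\le1$. Put $F=e^{(i\eta-\kappa)t}z$. The last three bounds in Eq.(4) are immediate, and $|X_0X_0F|\le e^{-\xi t}Z\le e^{|t|}(1-|t|)\le1$.

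From now on $m(1)>0$, so $\xi>0$. We follow the extremal solution of the inequalities in Lemma 2. The function linear in $z$ that it defines may violate the first bound in Eq.(4), and we repair this with a term quadratic in $z$.

*Step 1: the extremal curve.* For $0\le t<r$, solve $n'=m(n)$ with $n(0)=1$, and then $a'=p(n)a/n$ with $a(0)=1$. This is possible because $r\le\tau(\kappa)$, and it gives $|a|=n<2/k$. For $t<0$ put $a=e^{p(1)t}$. Define
$$g=ae^{-\kappa t},\qquad b=e^{\kappa t}g'=a'-\kappa a,\qquad E=e^{\kappa t}g''=b'-\kappa b.$$
The function $a$ is $C^1$ and piecewise $C^2$, and for all $t<r$,
$$|a'|\le1,\qquad|b|\le1,\qquad k|a|\le2.$$
Write $\delta=r-t$, $y=\xi\delta$ and $y_0=\xi r$. Steps 1 and 2 concern $t\ge0$.

By Eq.(2), $\mathrm dm/\mathrm dt\ge\xi m$. Integrating $n'=m$ over $[t,r)$ gives
$$m\,(e^y-1)\le\xi(2/k-n)=2\cos\varphi-\xi n=2\cos\varphi\,(1-\cos\psi). \tag{5}$$
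At $t=0$ we have $m\ge\xi-1$, so Eq.(5) yields $y_0\le\xi\le1+e^{-y_0}$. Therefore $y_0<1.28$. Set
$$s=\max(y-1.07,0)\le0.21,\qquad\varepsilon=ke^{-y_0}/4.$$
Then $\varepsilon Z=k\delta e^{-y}/4$ for $t\geq0$, and $\varepsilon Z\le1/2$ for all $|t|<r$.

Let $S=|\operatorname{Im}q|$. We claim that
$$S\le0.51\quad\text{where } s>0. \tag{6}$$
In regime (I), $S=0$. In regime (II), put $Y=\xi n=2\cos\varphi\cos\psi$. Then $Y\ge\xi\ge y>1.07$ and $2\cos\varphi\le\sqrt{2Y}$. By Eq.(5),
$$m\le\frac{\sqrt{2Y}-Y}{e^{1.07}-1}\le\frac{\sqrt{2.14}-1.07}{e^{1.07}-1}<0.206.$$
So $\cos(\varphi-\psi)=Y-m>0.864$, and Eq.(6) follows.

*Step 2: the size of $E$.* We show that
$$|E|\delta\le1.307,\qquad|E|\delta\,(1-\varepsilon Z-0.84s)\le1. \tag{7}$$
In regime (I), $b=-a/n$ is a unit vector rotating at speed $\omega$, so $|E|=\xi$.

In regime (II), $m>0$ gives $\varphi+\psi<\pi/2$, hence $\psi<\pi/4$. Also $\psi'=-km/(2\sin\psi)$. The unit vector $b=-e^{i(\varphi-\psi)}a/n$ rotates at speed
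$$\eta=\frac{\sin(\varphi+\psi)}n-\psi'=\frac{\xi}{\sin2\psi}.$$
So $|E|^2=\xi^2+(\eta-\omega)^2$. Moreover $\eta-\omega\le|\psi'|$, because $\operatorname{Im}p\le\omega n$.

*Case A: regime (I), or regime (II) with $\eta\ge\omega$.* In regime (II), Eq.(5) gives $|\psi'|\delta\le\tan(\psi/2)\,y/(e^y-1)$. Since $\tan^2(\pi/8)<0.172$, in both regimes
$$(|E|\delta)^2\le y^2+0.172\,\big(y/(e^y-1)\big)^2.$$
If $y\le0.9$, then $|E|\delta\le1$ and Eq.(7) holds.

Now let $0.9\le y\le1.28$. The right side is at most $1.172$ for $y\le1$, and at most $y^2+0.0583$ for $y\ge1$. Hence $|E|\delta\le1.097+s$. Also $\varepsilon Z\ge ye^{-y}/4\ge0.0889$. Eq.(7) follows because $(1.097+s)(0.9111-0.84s)\le1$ for all $s\ge0$.

*Case B: regime (II) with $\eta<\omega$.* Here $\xi\le\eta<\omega$, so $\varphi>\pi/4$. Regime (I) would then give $m\le\cos2\varphi<0$, so the curve is in regime (II) from $t=0$ on. Since $\eta$ increases with $t$, we have $|E(t)|\le|E(0)|$.

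At $t=0$, $\eta=\cos\varphi/\sin\psi>1$. Put $\gamma=\cos2\psi(0)\in(0,1)$ and $h=\eta(0)^2$. Then $k^2=2+2\gamma$ and $\xi^2=(1-\gamma^2)h$, so
$$|E(0)|^2=k^2+h-2\sqrt{h\big(k^2-(1-\gamma^2)h\big)},\qquad1<h<\frac{k^2}{2-\gamma^2}.$$
For fixed $\gamma$ this expression is convex in $h$. Its values at the two endpoints are $1$ and $2(1+\gamma)(1-\gamma^2)/(2-\gamma^2)$. The latter is at most $1.3$, since $4\gamma^3\ge3\gamma-1$ gives
$$2\gamma^3+0.7\gamma^2-2\gamma+0.6\ge0.7\gamma^2-0.5\gamma+0.1>0.$$
Thus $\xi\le|E|\le1.141$. As $k\ge\sqrt2\max(1,\xi)$, we get $\varepsilon Z\ge\delta ke^{-\xi}/4\ge0.128\,\delta$. Therefore $|E|\delta(1-\varepsilon Z)\le1.141\times0.872<1$, which proves Eq.(7).

*Step 3: the function $F$.* Put $\chi=0.84s/r$ for $t\ge0$ and $\chi=0$ for $t<0$. Let $c$ be the $C^1$ solution of $c''=\chi g''$ that vanishes near $t=r$, and define
$$F(t,z)=g(t)z-\big(\varepsilon g(t)+c(t)\big)|z|z.$$
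This function has the required regularity, normalization and reality. Note that $c=0$ where $y\le1.07$.

Where $\chi>0$ we have $r\le Z\le re^{0.21}$, because $Z'=e^{\xi t}(y-1)$ and $\xi t=y_0-y$. So Eq.(7) gives $|g''|=|E|\delta/Z\le1.307/r$ and $|c''|\le1.1s/r^2$. Integrate twice, using $s'=-\xi$. For $t\ge0$ we obtain
$$|c'|+\xi|c|\le0.55\,\xi\,(s/y_0)^2(1+s/3)\le0.59\,\xi\,(s/y_0)^2.$$
Where $s>0$ we have $e^{\xi t}=e^{s(0)-s}$, and $s^2e^{-s}$ is increasing in $s$ on $[0,0.21]$. Hence
$$e^{\xi t}(|c'|+\xi|c|)\le0.59\,\xi\,(0.21/1.28)^2\le0.016\,\xi.$$
This bound persists for $t<0$, since there $c$ is affine and $e^{\xi t}(1+\xi|t|)\le1$. Finally $k\ge\xi$ and $\varepsilon\ge0.0695k$, so for all $t<r$,
$$2e^{\xi t}(|c'|+k|c|)\le0.032k\le0.49\,\varepsilon. \tag{8}$$

*Step 4: verification of Eq.(4).* The map $N(z)=|z|z$ has derivative
$$DN(z)w=\tfrac32|z|w+\tfrac12\frac{z^2}{|z|}\bar w.$$
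This operator is symmetric with eigenvalues $|z|$ and $2|z|$. For real $z>0$, in real coordinates, $D^2N(z)(w,w')=(2w_1w_1'+w_2w_2',\ w_1w_2'+w_2w_1')$. This bilinear map has norm $2$, and by rotation so does $D^2N(z)$ for every $z\ne0$. Let $|z|\le Z$ and $|w|=|w'|=1$.

(a) We have $X_0X_0F=g''z\,(1-(\varepsilon+\chi)|z|)$. For $t<0$, $g=e^{q(1)t}$, so the modulus is at most $e^{|t|}(1-|t|)\le1$.

For $t\ge0$ we have $(\varepsilon+\chi)Z\le1/2$. Indeed, where $\chi>0$, $\varepsilon Z\le e^{-1.07}/2<0.18$ and $\chi Z<0.22$. So the modulus is largest at $|z|=Z$. There it is at most $1$ by Eq.(7), because $\chi Z\ge0.84s$.

(b) Since $2\varepsilon|z|\le1$, the operator $I-\varepsilon DN(z)$ has norm $1-\varepsilon|z|$. By Eq.(8),
$$|X_wX_0F|\le|b|(1-\varepsilon|z|)+2e^{\xi t}|c'||z|\le1.$$

(c) We have
$$X_wF=aw-\tfrac32|z|(\varepsilon a+ce^{\kappa t})w-\tfrac12\frac{z^2}{|z|}\big(\varepsilon ae^{-2i\omega t}+ce^{\bar\kappa t}\big)\bar w.$$
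For $t\ge0$,
$$|a'-2i\omega a|=|p-2i\omega n|=|\bar p+2i\operatorname{Im}q|\le1+2S.$$
For $t<0$ the same bound holds with $S=S(0)$. Therefore
$$|X_0X_wF|\le1-\tfrac32\varepsilon|z|+\tfrac12\varepsilon|z|(1+2S)+2|z|e^{\xi t}(|c'|+k|c|).$$
The first three terms add up to $1-\varepsilon|z|(1-S)\le1$. The last term vanishes unless $y>1.07$ and $y_0>1.07$. In that case Eqs.(6) and (8) bound the total by $1$.

(d) We have $|X_{w'}X_wF|\le2\varepsilon|a|e^{\xi t}+2|c|e^{2\xi t}$. The first term is at most $e^{-y}$. The second vanishes unless $y>1.07$, and is at most $e^{-y}/8$ by Eq.(8). So the sum is at most $1$. ∎

We turn to the transplantation. Let $u\in\mathcal G\setminus\{0\}$. List the eigenvalues $\kappa_j$ of the map induced by $\operatorname{ad}u$ on $\mathcal G/\mathbb Ru$, with multiplicity, keeping one from each non-real conjugate pair. Put $V_j=\mathbb R$ if $\kappa_j$ is real and $V_j=\mathbb C$ otherwise. Let $D$ act on $V=\bigoplus V_j$ as multiplication by $\kappa_j$ on $V_j$.

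On $W=\mathbb R\oplus V$, with coordinates $(t,z)$, define
$$X_{\mathbf a}=\alpha\,\partial_t+(e^{tD}w)\cdot\partial_z,\qquad\mathbf a=(\alpha,w)\in W.$$
Fix a norm on $W$ with $\|(1,0)\|=1$ and $|\alpha|\le\|(\alpha,w)\|$. Give $X_{\mathbf a}$ the length $\|\mathbf a\|$, and let $U(r)$ be the open ball of radius $r$ about the origin.

**Lemma 4** Suppose that $t\mapsto\exp(tu)$ is injective on $[-r,r]$. Let $\Phi:U(r)\to W$ be $C^1$ with locally Lipschitz derivative, and assume that
$$X_{\mathbf a}\Phi(0)=\mathbf a,\qquad\|X_{\mathbf a'}X_{\mathbf a}\Phi\|\le\|\mathbf a\|\|\mathbf a'\|\quad\text{almost everywhere}. \tag{9}$$
Let $0<\theta<1$. Then $\mathcal G$ has a norm isometric to that of $W$, with $\|u\|=1$, for which some $C^1$ map $f:G\to\mathcal G$ with $\mathrm df_e=I$ satisfies Eq.(1) with constant $1/\theta$ in $B(e,\theta r)$.

**Proof** Define on $W$ the bracket $[(\alpha,w),(\alpha',w')]_0=(0,\alpha Dw'-\alpha'Dw)$. By rescaling a real Jordan basis, choose an isomorphism $\iota$ from $V$ onto a complement of $\mathbb Ru$ such that the map induced by $\operatorname{ad}u$ corresponds to a map as close to $D$ as we wish. For $\sigma>0$ put
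$$J(\alpha,w)=\alpha u+\sigma\iota w.$$
Let $[\cdot,\cdot]_J$ be the bracket of $\mathcal G$ pulled back by $J$. As $\sigma\to0$, brackets of two vectors of $V$ tend to zero, and so does the first component of $[(1,0),(0,w)]_J$. Choosing first $\iota$ and then $\sigma$, we can thus make $[\cdot,\cdot]_J$ arbitrarily close to $[\cdot,\cdot]_0$. Give $\mathcal G$ the norm that makes $J$ an isometry.

Fix $\theta r<r''<r'<r$, and let $K\subset U(r)$ be the closure of $U(r')$, which is compact. Put $\mathbf y=(0,e^{-tD}z)$ and
$$\Psi(t,z)=\exp(tu)\exp(J\mathbf y).$$
The map $(t,w)\mapsto\exp(tu)\exp(\iota w)$ is injective on $[-r,r]\times\{0\}$ and is a local diffeomorphism there. So it embeds a neighborhood of this segment. Hence $\Psi$ embeds a neighborhood of $K$ when $\sigma$ is small.

The pull-back by $\Psi$ of the left Maurer-Cartan form, followed by $J^{-1}$, is
$$e^{-\operatorname{ad}\mathbf y}(1,0)\,\mathrm dt+\sum_{l\ge0}\frac{(-\operatorname{ad}\mathbf y)^l}{(l+1)!}\,\mathrm d\mathbf y,$$
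with $\operatorname{ad}$ taken for $[\cdot,\cdot]_J$. It depends analytically on the bracket. For $[\cdot,\cdot]_0$ it equals $(\mathrm dt,e^{-tD}\mathrm dz)$, which is dual to the fields $X_{\mathbf a}$. So the pull-backs $X^J_{\mathbf a}$ of the left-invariant fields generated by $J\mathbf a$ are as close as we wish to $X_{\mathbf a}$ in $C^1(K)$, uniformly for $\|\mathbf a\|\le1$. At the origin they coincide with $X_{\mathbf a}$.

The first and second derivatives of $\Phi$ are essentially bounded on $K$. We can therefore arrange that

- $\|X^J_{\mathbf a'}X^J_{\mathbf a}\Phi\|\le\theta^{-1}\|\mathbf a\|\|\mathbf a'\|$ almost everywhere on $K$;
- every curve in $G$ that starts at $e$ and has length less than $r''$ stays in $\Psi(U(r'))$.

Let $f=J\circ\Phi\circ\Psi^{-1}$ near $\Psi(K)$, and extend it to $G$ with a cut-off function. Then $\mathrm df_e=I$. By the first property and mollification, $\mathrm df_x$ varies by at most $\theta^{-1}$ times the length along any curve in $\Psi(U(r'))$. By the second, if $d(e,x)+d(x,x')\le\theta r$, then almost shortest curves from $x$ to $x'$ lie in that set. This proves Eq.(1). ∎

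**Proof of Theorem 2** Put $r=r_\lambda$ and $u=v/(\theta\lambda)$. By Lemma 1 we may increase $\theta$. The set $\{t:\exp(tv)=e\}$ is a discrete subgroup of $\mathbb R$, so for $\theta$ near $1$ the map $t\mapsto\exp(tu)$ is injective on $[-r,r]$.

Each $\kappa_j$ satisfies $\tau(\kappa_j)\ge r$. Let $F_j$ be given by Lemma 3, and set
$$\|(\alpha,w)\|=|\alpha|+\max_j|w_j|,\qquad\Phi(t,z)=\big(t,\,(F_j(t,z_j))_j\big).$$
If $(t,z)\in U(r)$, then $(t,z_j)\in U_{\kappa_j}(r)$ for each $j$. The first component of $X_{\mathbf a'}X_{\mathbf a}\Phi$ is zero. By Eq.(4), its component in $V_j$ is at most $(|\alpha|+|w_j|)(|\alpha'|+|w_j'|)$ in modulus. So Eq.(9) holds.

Take the norm and the map $f$ from Lemma 4, and add a constant so that $f(e)=-v$. The first Newton step from $e$ is then $v$. With $L=1/\theta$ we have $L\|v\|=\lambda$ and $r_\lambda/L=\theta r$. These are the hypotheses of Theorem A. ∎

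The same transplantation gives a result within the inner-product setting of (Wang and Li, 2007).

**Proposition 1** Suppose that $t\mapsto\exp(tv)$ is injective on $[-2,2]$. If $\rho(\operatorname{ad}v)<0.48$, or if $\operatorname{ad}v$ has imaginary spectrum and $\rho(\operatorname{ad}v)<1/\sqrt2$, then $v$ is $\frac12$-admissible with a norm that comes from an inner product.

**Proof** Take $r=1$ and $u=2v/\theta$ with $\theta$ near $1$, and give $W$ the Euclidean norm. Put $\Gamma=D/2$, $s=\|\Gamma\|=\rho(\operatorname{ad}v)/\theta$, and $\Phi(t,z)=(t,e^{-t\Gamma}z)$. The component of $X_{\mathbf a'}X_{\mathbf a}\Phi$ in $V$ is
$$\alpha\alpha'\,\Gamma^2e^{-t\Gamma}z+\Gamma e^{t\Gamma}(\alpha'w-\alpha w').$$
Along a path of length less than $1$ from the origin to $(t,z)$, every value $t_1$ of the first coordinate satisfies $|2t_1-t|\le1$. Hence $\|e^{-t\Gamma}z\|\le M$ and $\|e^{t\Gamma}\|\le M$ on $U(1)$, where $M=e^s$ in general and $M=1$ for imaginary spectrum.

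So Eq.(9) holds if the matrix $\begin{pmatrix}s^2M&sM\\ sM&0\end{pmatrix}$ has norm at most $1$, that is, if $s^2M+s^2M^2\le1$. This is true for $s\le0.48$, and for $s\le1/\sqrt2$ when $M=1$. We conclude as in the proof of Theorem 2. ∎

## CONSEQUENCES AND EXAMPLES

Define
$$c_*=\max\Big\{s-\frac{s^2}{2(1+e^{-s})}:\ 0<s\le1+e^{-s}\Big\}\approx0.6478.$$

**Corollary 1** Suppose that $t\mapsto\exp(tv)$ is injective on $[-2,2]$.

(1) If $\operatorname{ad}v$ has imaginary spectrum, then $v$ is admissible when $\rho(\operatorname{ad}v)<1$ and is not admissible when $\rho(\operatorname{ad}v)>1$.

(2) If $\operatorname{ad}v$ has real spectrum, then the same holds with $c_*$ in place of $1$.

**Proof** Since $r_\lambda/\lambda\le2$, both assertions follow from Theorems 1 and 2 and Lemma 1. For (2), put $s=k_\lambda r_\lambda$. Then $k_\lambda=1+e^{-s}$ and $\lambda=r_\lambda-r_\lambda^2/2$, and the condition $r_\lambda\le1$ reads $s\le1+e^{-s}$. Hence $\max_\lambda\lambda k_\lambda=c_*$. ∎

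Assertion (1) covers compact groups and the groups of rigid motions. Assertion (2) covers, for example, the groups of upper triangular matrices with positive diagonal.

**Corollary 2** Every nonzero $v\in\mathcal G$ is admissible if and only if $G$ is nilpotent and simply connected. In that case an inner product always suffices.

**Proof** On a simply connected nilpotent group, $\exp$ is injective and $\rho(\operatorname{ad}v)=0$, so Proposition 1 applies.

Conversely, apply Theorem 1(1) to all multiples of $v$. It shows that every $\operatorname{ad}v$ is nilpotent, so $\mathcal G$ is nilpotent by Engel's theorem. If $G$ were not simply connected, some $v\ne0$ would satisfy $\exp v=e$, because the exponential map of the universal cover is surjective. This contradicts Theorem 1(2). ∎

**Example 1** On $SO(3)$, write $v$ as a unit axis times an angle. The angle is $\rho(\operatorname{ad}v)$. Then $v\neq0$ is admissible if and only if this angle is at most one radian.

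Necessity is Theorem 1. For sufficiency, pass to the unit quaternions with the Euclidean norm, where the angle is $2|v|$. Let $f(x)=\operatorname{Im}x-v$ and $x_0=1$. Then $\mathrm df_x(u)=\operatorname{Im}(xu)$, so Eq.(1) holds with $L=1$, and $\lambda=|v|\le1/2$. The ball required by Theorem A has radius at most $1<\pi/2$. A neighborhood of it therefore projects injectively to $SO(3)$, and $f$ descends there after a cut-off. Thus on $SO(3)$ an inner product attains the bound.

**Example 2** Consider the example of (Wang and Li, 2007), namely $f(x)=x-x^{\mathrm T}+A$ on $SO(N)$, with $A$ skew-symmetric and $x_0=I$. Here $\mathrm df_x(u)=xu-(xu)^{\mathrm T}$ and $v=-A/2$. In the spectral norm,
$$\|\mathrm df_I^{-1}(\mathrm df_{x'}-\mathrm df_x)\|\le\|x'-x\|_2\le d(x,x').$$
So Theorem A applies whenever $\|A\|_2\le1$.

For $N\ge4$, no choice of norms raises this threshold. Let $A$ consist of two blocks $\begin{pmatrix}0&-s\\ s&0\end{pmatrix}$, padded with zeros. Then $\|A\|_2=s$, and $\pm is$ are eigenvalues of $\operatorname{ad}v$. By Theorem 1, the hypotheses of Theorem A fail in every norm once $s>1$.

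Newton's method itself converges exactly when $\|A\|_2\le2$. For $\|A\|_2>2$ there is no zero. Otherwise, bring $A$ to block-diagonal form with blocks of norms $s_j\le2$. The iteration then splits into scalar Newton iterations for $2\sin\vartheta_j=s_j$, started at $0$. By concavity these increase to $\arcsin(s_j/2)$ and stay below $\pi/2$. Each $\mathrm df_{x_n}$ is invertible, because $\operatorname{tr}(u^{\mathrm T}\mathrm df_x(u))=\operatorname{tr}(u^{\mathrm T}(x+x^{\mathrm T})u)$ and $x_n+x_n^{\mathrm T}$ is positive definite.

The barrier therefore belongs to the Lipschitz hypothesis and not to the method. In this example it costs exactly a factor of two in $\|A\|_2$.

## References

Argyros, I.K., George, S., 2019. Extended semi-local convergence of Newton's method on Lie groups using restricted regions. *Commun. Appl. Nonlinear Anal.*, **26**(2):91-102.

Argyros, I.K., Hilout, S., 2015. Enlarging the convergence ball of Newton's method on Lie groups. *J. Numer. Anal. Approx. Theory*, **44**(1):11-24.

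He, J.S., Wang, J.H., Yao, J.C., 2013. Convergence criteria of Newton's method on Lie groups. *Fixed Point Theory Appl.*, **2013**:293.

Inönü, E., Wigner, E.P., 1953. On the contraction of groups and their representations. *Proc. Natl. Acad. Sci. USA*, **39**:510-524.

Li, C., Wang, J.H., Dedieu, J.P., 2009. Smale's point estimate theory for Newton's method on Lie groups. *J. Complexity*, **25**:128-151.

Mahony, R.E., 1996. The constrained Newton method on a Lie group and the symmetric eigenvalue problem. *Linear Algebra Appl.*, **248**:67-89.

Owren, B., Welfert, B., 2000. The Newton iteration on Lie groups. *BIT Numer. Math.*, **40**:121-145.

Wang, J.H., Li, C., 2007. Kantorovich's theorem for Newton's method on Lie groups. *J. Zhejiang Univ. Sci. A*, **8**(6):978-986.

Wang, J.H., Li, C., 2011. Kantorovich's theorems for Newton's method for mappings and optimization problems on Lie groups. *IMA J. Numer. Anal.*, **31**:322-347.

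Wang, X.H., 1999. Convergence of Newton's method and inverse function theorem in Banach space. *Math. Comput.*, **68**:169-186.
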